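# Understanding the Power and the Price of Perfectly Unnoticeable Graph Injection Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Injection Attack (GIA) misleads Graph Neural Networks (GNNs) by adding nodes. Increasingly strict unnoticeability constraints have been imposed on it, but it is not known how much protection such a constraint can give. We answer this question on sparse attributed random graphs for the strictest constraint: the attacked graph must have *exactly* the distribution of a clean graph. For every message-passing GNN, such an attack flips almost all of the targets that an unconstrained adversary with unlimited budget could flip. It uses $O(t)$ nodes for $t$ targets, even when $t$ is a small constant fraction of the $n$ nodes. The constraint does remove the advantage of injection over adding edges, because each injected node can carry essentially one malicious edge. In a two-class model this rate is attained below a sharp homophily threshold, and the cost diverges above it. Finally, if the examiner knows which nodes are new, the optimal budget rises to $\Theta(n^{1-1/k}t^{1/k})$ when targets need $k$ malicious edges.

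## 1 Introduction

The predictions of GNNs can be changed by editing the input graph, i.e., Graph Modification Attack (GMA) (Zügner et al., 2018), or by adding nodes to it, i.e., GIA (Zou et al., 2021). Chen et al. (2022) compared the two. They mapped each edge added by GMA to one injected node and concluded that GIA is at least as harmful to linearized GNNs. They also found that GIA damages homophily. This led them to homophily unnoticeability, and to an objective, HAO, that encourages it. They left open how unnoticeability should be defined and justified on graphs, and how it trades off against damage.

Later work has approached these questions one test at a time. Tao et al. (2023) detected nodes injected with HAO and proposed matching the distribution of ego networks. Jo et al. (2025) bypassed tests on degrees and homophily, and asked for measures that force a trade-off on adaptive adversaries. Gosch et al. (2023) used block models to study when a perturbation changes the meaning of a node. To our knowledge, no earlier injection attack is guaranteed to pass every test, and the cost of passing every test is unknown.

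We require the attacked graph to have the law of a clean graph of the same size. Every examiner then raises an alarm with exactly its false alarm probability. It is not enough to make each injected node look plausible. Attacking $t$ targets separately will generally shift counts of neighborhood patterns by order $t$, whereas these counts fluctuate by order $\sqrt n$. This is the familiar square-root barrier of covert communication (Bash et al., 2013). We pass it by mixing the malicious nodes with *cover nodes* that cancel their effect on all statistics at once.

The definition comes from perfectly secure steganography (Cachin, 1998; Wang & Moulin, 2008), and Franzmeyer et al. (2024) used it for attacks in reinforcement learning. Compensation also has precedents. Provos (2001) restores selected statistics of a modified image, and the insider of Çetin & Xing (2013) adds and cancels orders while preserving the law of the order flow. Our adversary cannot remove anything, and must preserve the law of an entire graph. Massoulié et al. (2019) study the detection of a tree planted without compensation.

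Our contributions are the following:

- We give an exact camouflage procedure for any exchangeable growing graph (Theorem 1). It implies that, on sparse graphs, no test of the attacked graph protects a GNN by more than a constant number of nodes per target (Theorem 2).
- We show that perfectly unnoticeable GIA needs about one node for each edge that GMA would add (Theorem 3). In a two-class model, we locate the homophily threshold up to which one node suffices (Theorem 4).
- We show that timestamps give polynomial protection, and determine the exponent (Theorem 5).

## 2 Preliminaries

### 2.1 Graphs and Graph Neural Networks

Each node has a *type*, consisting of its features and its label, in a Polish space $\mathcal X$. Fix a probability measure $\mu$ with full support on $\mathcal X$ and a symmetric measurable kernel $K:\mathcal X^2\to[a,b]$ with $a>0$. Under $P_N$, nodes $1,\dots,N$ have independent types $x_i\sim\mu$, and each edge $ij$ is present independently with probability $K(x_i,x_j)/n$. This is the model of Bollobás et al. (2007), and it includes sparse contextual stochastic block models.

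The scale $n\ge b$ stays fixed as $N$ grows. Thus $P_{N+1}$ is obtained from $P_N$ by adding one node, which we call a *natural node*.

Let $B_r(G,u)$ be the induced ball of radius $r$ around $u$. Fix $L\ge1$. Let $U(G,u)$ be the rooted tree of non-backtracking walks of length at most $L$ from $u$, each marked with the type of its endpoint. It equals $B_L(G,u)$ when that ball is a tree. The output at $u$ of a GNN with $L$ rounds of message passing is a function of $U(G,u)$, where degree normalization counts as one round.

The limit of $U(G,u)$ is a branching tree $\mathcal T$. Its root has type drawn from $\mu$. The children of a node of type $x$ at depth below $L$ form a Poisson process of intensity $K(x,y)\mu(dy)$.

### 2.2 Graph Adversarial Attack

**Goal.** A goal $\mathcal O$ is an isomorphism-invariant set of finite rooted typed trees of depth at most $L$. For each tree shape, we require it to be an open set of type assignments. An attack *succeeds* at $u$ if $U(G',u)\in\mathcal O$ in the attacked graph $G'$.

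For a GNN that is continuous in the features, "a wrong class scores strictly higher than the true class" is a goal. If $\mathcal X$ is finite, every set is open, so discontinuous defenses such as edge pruning (Zhang & Zitnik, 2020) are covered too.

**Definition 2.1 (Graft Number).** For a tree $B$, let $\kappa(B)$ be the least number of components of $B'\setminus B$, over all $B'\in\mathcal O$ that contain $B$ as a rooted subtree. Set $\kappa(B)=\infty$ if there is no such $B'$. Write
$$\kappa_u=\kappa(U(G,u)),\qquad \kappa=\kappa(\mathcal T),\qquad \rho=\Pr(\kappa<\infty).$$

So $\kappa_u$ counts the branches that must be grafted onto the neighborhood of $u$. In a large graph, GMA can graft a branch by adding one edge to a suitable remote node.

**Threat Model.** The adversary knows the model and the goal. It receives $G\sim P_n$ and an independent uniform set $T$ of $t$ targets, which the examiner does not know. It adds exactly $m$ nodes with types in $\mathcal X$, together with any edges incident to them. The GNN is fixed, so this is an evasion attack.

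**Definition 2.2 (Perfect Unnoticeability).** An attack is *perfectly unnoticeable* if $G'$, up to isomorphism, has law $P_{n+m}$. Let $m^*(n,t,q)$ be the least budget with which such an attack succeeds on at least $qt$ targets in expectation.

Under this definition, the degrees, the homophily distribution, the spectrum and the output of any learned detector all have their clean joint law.

## 3 Power and Price of Perfect Unnoticeability

### 3.1 Power of Perfectly Unnoticeable Injection

We begin with an attack on a single node, which may be conspicuous, and measure how often its steps would occur naturally.

**Definition 3.1 (Gadget and Load).** A *gadget* of length at most $k$, where $k\ge1$, is an isomorphism-invariant randomized rule. Given a graph $H_0$ and a node $u$, it produces $H_0\subset H_1\subset\dots\subset H_J$ with $0\le J\le k$, adding one node $w_j$ at step $j$.

Take $H_0\sim P_N$ and $u$ uniform, and consider the rooted graph $(H_j,w_j)$ up to isomorphism, on the event $J\ge j$. We require it to have a density $g_{N,j}$ with respect to $P_{N+j}$ rooted at its last node. The *load* is
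$$\ell_N=\sum_{j=1}^{\min(k,N-n)}g_{N-j,j}.$$
The *$M$-cut* gadget stops just before the first step with $\ell_{N+j}(H_j,w_j)>M$.

**Theorem 1.** *Let $(P_N)$ be any exchangeable family of laws on typed graphs such that deleting the last node maps $P_{N+1}$ to $P_N$. Fix a gadget and $M\ge1$, and put $\eta=1/(M+1)$. There is an injection process $G=G_n\subset G_{n+1}\subset\cdots$, made of uninterrupted runs of the $M$-cut gadget and of cover nodes, such that for every $N\ge n$:*

*(i) $G_N$ has law $P_N$ up to isomorphism.*

*(ii) Given the isomorphism class of $G_N$, a gadget starts at time $N$ with probability exactly $\eta$. Its node $u$ is uniform given the past.*

*(iii) If no gadget is in progress, one starts with probability at least $\eta$ given the past. Each cover node has conditional density at most $M+1$ with respect to a natural node.*

The proof is in Appendix B.1. Gadget steps use a share $\eta\ell$ of each possible natural transition, and cover nodes supply the remaining share. The examiner does not see the order of arrival, so it cannot tell that the steps of one gadget were consecutive. The theorem needs no sparsity and takes no limit.

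Returning to the model of Section 2.1, we obtain our main result.

**Theorem 2.** *Fix the model and any goal.*

*(a) No injection attack, whatever its budget and however noticeable, succeeds on more than $(\rho+o(1))t$ targets in expectation as $n\to\infty$.*

*(b) For every $q<\rho$ there is a constant $C$ such that*
$$m^*(n,t,q)\le Ct\qquad\text{for all }1\le t\le n/C.$$

The proof is in Appendix B.3. Perfect unnoticeability therefore leaves the fraction of vulnerable targets unchanged, and the cost per target stays bounded. The same holds for every weaker constraint. If $\mathcal X$ is finite, the parameters are rational and membership in $\mathcal O$ is decidable in polynomial time, then the attack runs in expected polynomial time.

### 3.2 Price of Perfectly Unnoticeable Injection

Unconstrained GIA is economical because one injected node can serve many targets. Unnoticeability removes this economy.

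**Theorem 3.** *Fix $k$, and let $t\to\infty$ with $t/n\to0$. Every perfectly unnoticeable attack satisfies*
$$m\ \ge\ \mathbb E\sum_{u\in T\ \mathrm{successful}}\big(\min(\kappa_u,k)-1\big)_+-o(t).$$

The proof is in Appendix B.4. Up to one edge per target, an unnoticeable adversary cannot improve on the mapping of Chen et al. (2022), which spends one node per edge.

To see when that rate is attainable, consider two equally likely classes with indicator features, as in their analysis. Let $\mathcal X=\{\pm1\}$ and $K(x,y)=d(1+\theta xy)$. Here $d$ is the average degree and $\theta\in[0,1)$ measures homophily. The GNN outputs the sign of the sum of the types of $u$ and its neighbors, and the goal is the wrong sign. A node with $S$ neighbors of its own type and $D$ of the opposite type has graft number $(S+2-D)_+$, so $\rho=1$.

Define the *price per edge* $c^-(q)$ and $c^+(q)$ as the lower and upper limits of
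$$\frac{m^*(n,t,q)}{t\,\mathbb E\kappa}\qquad\text{as } t\to\infty,\ t/n\to0.$$
For comparison, unconstrained injected nodes of degree $d$ achieve a price of $1/d$.

**Theorem 4.** *Fix $q\in(0,1)$, and let $d\to\infty$ with $d\theta^2/\log d\to\beta\in[0,\infty)$.*

*(a) If $\beta<1$, then for an absolute constant $C$,*
$$1-C\sqrt{1-q}-o(1)\le c^-(q)\le c^+(q)\le1+o(1).$$

*(b) If $\beta>1$, then $c^-(q)$ and $c^+(q)$ are both $d^{\beta-1+o(1)}$.*

The proof is in Appendix B.5. Below the threshold, flipping almost all targets costs asymptotically one node per edge, so cover nodes are a vanishing share of the budget. Above it, the neighborhoods that the adversary needs are too rare, and hiding them dominates the cost.

## 4 Unnoticeability with Timestamps

Theorem 2 rules out better tests of a single snapshot. Its construction relies on hiding the order of arrival, which suggests giving that order to the examiner.

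**Definition 4.1 (Unnoticeability with Timestamps).** The original nodes keep their indices, and the injected nodes receive the indices $n+1,\dots,n+m$. An attack is *perfectly unnoticeable with timestamps* if this indexed graph has law $P_{n+m}$. Let $m^{\rm ts}(n,t,q)$ be the corresponding least budget.

**Theorem 5.** *Fix the model and any goal. Let $k\ge1$ and $\Pr(\kappa\le k-1)<q<\Pr(\kappa\le k)$. There is a constant $C$ such that, for all $1\le t\le n/C$,*
$$C^{-1}n^{1-1/k}t^{1/k}\ \le\ m^{\rm ts}(n,t,q)\ \le\ C\,n^{1-1/k}t^{1/k}.$$

The proof is in Appendix B.6. The lower bound only uses knowledge of which nodes are new.

For $k=2$, a single target already costs $\Theta(\sqrt n)$ nodes. For small $\varepsilon$, a budget of $\varepsilon n$ handles order $\varepsilon n$ targets without timestamps, but only order $\varepsilon^kn$ with them. The robustness of the GNN now enters the exponent, whereas in Theorem 2 it only affects the constant.

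## 5 Conclusions

We determined how much protection unnoticeability gives against injection on sparse random graphs. Tests of a snapshot remove the advantage of injection over adding edges, but they cannot raise the cost above a constant per target. Tests of the growth of the graph give polynomial protection. Unnoticeability for GIA is therefore better defined on growth.

## Appendix A: Discussion of Limitations

The adversary knows the graph distribution and the node types, and can evaluate the GNN. This is more than the black-box setting of Chen et al. (2022) allows. The secrecy of the targets also matters: since the examiner sees labels, a perfectly unnoticeable attack leaves the law of the overall error rate unchanged, and only chooses where errors fall.

The constant in Theorem 2 depends on the model and the GNN, and Theorem 4(b) shows that it can be large. The lower bound in Theorem 4(b) uses exact equality of laws, and we do not claim it for approximate unnoticeability. Theorems 2–5 concern locally tree-like graphs. We report no experiments.

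## Appendix B: Proofs of Theorems

Constants $C,c>0$ may depend on the model and on fixed parameters, but not on $n,t,m$. Unless stated otherwise, $o(1)$ refers to $t/n\to0$, which forces $n\to\infty$.

### B.1 Proof for Theorem 1

Let $\tilde g$ and $\tilde\ell$ be the densities and the load of the cut gadget. We have $\tilde g_{N-j,j}\le g_{N-j,j}\mathbf 1\{\ell_N\le M\}$, so we may take $0\le\tilde\ell_N\le M$ everywhere.

For a graph $H$ on $N$ nodes, let $\mathbb E_w$ denote the average over a natural node $w$. Put
$$\alpha_N(H)=1-\eta\,\mathbb E_w\sum_{j\ge2}\tilde g_{N+1-j,j}(H+w,w),\qquad z_N(H)=1-\eta\,\mathbb E_w\,\tilde\ell_{N+1}(H+w,w),$$
where $j\le\min(k,N+1-n)$. Both quantities lie in $[\eta,1]$, because $1-\eta M=\eta$.

Call time $N$ *idle* if no earlier gadget has a step left. At time $N$ the process does the following.

1. If $N$ is idle, then with probability $\eta/\alpha_N(G_N)$ it picks a uniform node and samples a run of the cut gadget there. This counts as a start even if the run is empty.
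2. If a gadget now has a step left, it performs that step. Otherwise it injects a cover node $w$, whose density with respect to a natural node is
$$\frac{1-\eta\,\tilde\ell_{N+1}(G_N+w,w)}{z_N(G_N)}.$$

Property (iii) is immediate. We prove (i) and (ii) by induction, taking all graphs up to isomorphism. Suppose that (i) holds up to time $N$ and that (ii) holds before time $N$.

Let $j\ge2$. On the event that a gadget starts at time $N+1-j$, the graph at that time has sub-probability law $\eta P_{N+1-j}$, and the chosen node is uniform. Hence, on the event that the step from $N$ to $N+1$ is the $j$-th step of a gadget,
$$(G_{N+1},\text{newest node})\ \text{ has density }\ \eta\,\tilde g_{N+1-j,j}.\tag{1}$$
These events are disjoint, and their union is the event that $N$ is not idle. Delete the newest node and use (i) at time $N$. This shows that, given the class of $G_N$, time $N$ is idle with probability $\alpha_N(G_N)$. A gadget therefore starts with conditional probability $\eta$, which is (ii) at time $N$.

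It follows that (1) also holds for $j=1$. Gadget steps thus contribute total density $\eta\tilde\ell_{N+1}$. Deleting the newest node again shows that a cover step has conditional probability $z_N(G_N)$, so cover steps contribute density $1-\eta\tilde\ell_{N+1}$. The two densities sum to $1$, which gives (i) at time $N+1$. ∎

### B.2 Auxiliary Lemmas

The first lemma collects standard facts about sparse random graphs.

**Lemma 1.** *Under $P_N$ with $n\le N\le2n$, the following hold.*

*(a) For fixed $r$, each moment of $|B_r(u)|$ is bounded.*

*(b) In expectation, $O(1)$ nodes have a cycle in their $L$-ball. Only $O((N-n)/n)$ of the first $n$ nodes have such a cycle while their $L$-ball within the first $n$ nodes is a tree.*

*(c) If $n\to\infty$ and $N/n\to1$, then fixed-radius balls around a fixed number of uniform nodes are disjoint with probability tending to one. They converge jointly in total variation to independent branching trees.*

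*(d) For each $\xi>0$ there is $c>0$ such that, with probability tending to one, every set of $s\le cn$ nodes spans at most $(1+\xi)s$ edges.*

*Proof.* (a) The ball is dominated by a branching process with $\mathrm{Bin}(2n,b/n)$ offspring.

(b) Take an edge of the ball outside a breadth-first tree, together with the paths from its ends to $u$. They form a connected subgraph with $s\le2L+1$ nodes and $s$ edges. The expected number of such rooted subgraphs is $O(\sum_sN^s(b/n)^s)=O(1)$. In the second case the subgraph must use one of the last $N-n$ nodes.

(c) Explore the balls one node at a time. After $s$ nodes are revealed, the other types are independent, with density $1+O(s/n)$ relative to $\mu$. The new neighbors of the next node form a binomial process within $O((s+N-n)/n)$ in total variation of the required Poisson process. An extra edge to a revealed node has probability $O(s/n)$. Now apply (a).

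(d) For small $c$, a union bound over sets of size $s$ and over their edges gives at most
$$\Big(\frac{2en}{s}\Big)^s\Big(\frac{ebs}{2n}\Big)^{(1+\xi)s}\le\big(C(s/n)^\xi\big)^s\le2^{-s}.$$
The middle expression tends to zero for each fixed $s$, so its sum over $s\le cn$ tends to zero. ∎

**Directing the process at $T$.** List $T$ in random order, followed by the other original nodes in random order. Suppose a gadget starts at time $N$ and $i$ entries have been used. With probability $(n-i)/N$, take the next entry. Otherwise take a uniform node among those already used or injected.

The unread part of the list is uniformly ordered given the past of the process. The chosen node is therefore uniform, and Theorem 1 applies. We stop at time $n+m$, even in the middle of a gadget. The resulting attack is perfectly unnoticeable.

Call a gadget *local* if, given $(H,u)$, each node outside $B_L(H,u)$ receives a new edge with probability at most $C/n$. Cutting preserves locality. Call a start at $u$ *irregular* if any of the following occurs:

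- $u$ is not the next entry of the list;
- the $L$-ball of $u$ changed before the start;
- the $L$-ball of $u$ changes after its gadget ends.

**Lemma 2.** *For a local gadget and $m\le n$, the expected number of irregular starts is at most $Cm\sqrt{m/n}$.*

*Proof.* Let $W$ be any random set of at most $m$ nodes of $G_N$. By Cauchy–Schwarz, Theorem 1(i) and Lemma 1(a),
$$\mathbb E\sum_{v\in W}|B_{2L}(G_N,v)|\le\Big(m\,\mathbb E\sum_v|B_{2L}(G_N,v)|^2\Big)^{1/2}\le C\sqrt{mn}.\tag{2}$$
At each time, a start of the first kind has probability at most $2m/n$. A start of the second kind requires the uniform node to lie within distance $L$ of an injected node. By (2), this has probability at most $C\sqrt{m/n}$.

For the third kind, condition on the past at an idle time $N$, and let $u$ be a list entry already used. The next gadget or cover node can change its ball only by attaching to $B_L(G_N,u)$. This has probability at most $C|B_{2L}(G_N,u)|/n$. For a cover node, the bound follows from Theorem 1(iii). For a gadget, it follows from locality and the uniform choice of its node. Sum over $u$ using (2), and then over the $m$ times. ∎

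**Lemma 3.** *Take a local gadget, $m\le n$, and a measurable set of trees $\mathcal A$. Suppose that for $n\le N<n+m$, with $H\sim P_N$ and $u$ uniform,*
$$\Pr\big(U(H,u)\in\mathcal A\text{ and the cut gadget fails at }u\big)\le\zeta.$$
*Let $\varphi$ be the probability that fewer than $t$ gadgets are completed by time $n+m$. Then $\varphi\le t(M+k)/m$, and the expected number of successful targets is at least*
$$t\big(\Pr(U(G,1)\in\mathcal A)-\varphi\big)-\zeta\eta m-Cm\sqrt{m/n}.$$

*Proof.* By Theorem 1(iii), waiting for a start and completing its gadget takes at most $(M+1)+(k-1)$ steps in expectation. Markov's inequality gives the bound on $\varphi$.

If $t$ gadgets are completed, the number of targets without a completed gadget is at most the number of irregular starts. Any other target with $U(G,u)\in\mathcal A$ succeeds unless its start is irregular or its gadget fails. By Theorem 1(ii), the expected number of starts in $\mathcal A$ whose gadget fails is at most $\zeta\eta m$. Lemma 2 finishes the proof. ∎

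### B.3 Proof for Theorem 2

For (a), $U(G,u)$ is a rooted subtree of $U(G',u)$ after any injection. Success therefore implies $\kappa_u<\infty$, and Lemma 1(c) applies.

For (b), we build a gadget by random search. Fix integers $k,R\ge1$. A *probe* at $(H,u)$ is blank with probability $1/2$. Otherwise it is a natural node with one edge forced to a uniform node of $B_{L-1}(H,u)$. Let $\nu_u$ be its law. With respect to a natural node $w$, the non-blank part of $\nu_u$ has density at most
$$(n/a)\,\mathbf 1\{w\text{ is adjacent to }B_{L-1}(H,u)\}.\tag{3}$$

An *attempt* consists of $k$ independent probes. It is *good* if each non-blank probe has at most $R$ neighbors, and adding these probes to $H$ achieves the goal at $u$. Let $Q_u$ be the law of the first good attempt among $R$ independent attempts, with all blanks as the default. Then
$$Q_u\le R'\nu_u^{\otimes k},\qquad R'=R+2^k.\tag{4}$$
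The *search gadget* samples from $Q_u$ and injects the non-blank probes in order. It joins each pair of them independently with the natural edge probability.

**Lemma 4.** *Let $H\sim P_N$ with $N\ge n$ and $N/n\to1$, and let $u$ be uniform.*

*(a) For fixed $k$ and $\delta>0$, and all large $R$, the probability that $\kappa(U(H,u))\le k$ but no attempt is good is at most $\delta+o(1)$.*

*(b) The search gadget is local. It is cut with probability at most $C/M$, where $C$ does not depend on $M$.*

*Proof.* (a) Apply Lemma 1(c) to $u$ and the natural nodes underlying the $Rk$ probes. In the limit, each non-blank probe grafts an independent branching tree onto a uniform node of $\mathcal T$ at depth below $L$. The result is truncated at depth $L$.

Let $\gamma_R(B)$ be the probability that one limiting attempt is good, given $\mathcal T=B$. Suppose that $\kappa(B)\le k$, and fix a witness $B'$. With positive probability, the probes have the attachment points and branch shapes of $B'$, and have types in any prescribed neighborhoods of its types. This uses $a\le K\le b$ and the full support of $\mu$. Since $\mathcal O$ is open, $\gamma_R(B)$ increases to a positive limit as $R\to\infty$. Dominated convergence gives
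$$\mathbb E\big[\mathbf 1\{\kappa\le k\}(1-\gamma_R(\mathcal T))^R\big]\to0.$$

(b) Locality follows from (4), because all unforced edges of a probe are natural. By (3) and (4), given $(H_0,u)$, the first $j$ steps have density at most
$$R'2^k(n/a)^j\,\mathbf 1\{w_1,\dots,w_j\in B_L(H_j,u)\}$$
with respect to natural growth.

To obtain $g_{N,j}$, average over the $N$ choices of $u$, and over the relabelings that fix $w_j$. The latter is an average over at least $N^{j-1}$ ordered choices of $w_1,\dots,w_{j-1}$. A choice contributes only if all these nodes and $u$ lie within distance $2L$ of $w_j$. Hence
$$g_{N,j}(H,w)\le C|B_{2L}(H,w)|^j.$$
By Lemma 1(a), the load has a bounded second moment under the clean law. The probability of a cut is at most
$$\sum_{j\le k}\mathbb E_{P_{N+j}}\big[g_{N,j}\mathbf 1\{\ell_{N+j}>M\}\big]\le\frac1M\sum_{j\le k}\mathbb E_{P_{N+j}}\ell_{N+j}^2\le\frac CM.\qquad∎$$

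Now fix $\delta\in(0,1)$ with $q<\rho-6\delta$. Choose $k$ with $\Pr(\kappa\le k)\ge\rho-\delta$, and let $\mathcal A=\{B:\kappa(B)\le k\}$. Two probes are joined with probability $O(1/n)$. By Lemma 4, we can therefore choose $R$, and then $M\ge k$, so that Lemma 3 applies with $\zeta=\delta^2$ when $m/n$ is small.

Take $m=\lceil t(M+k)/\delta\rceil$. Then $\varphi\le\delta$ and $\eta m\le3t/\delta$. The expected number of successes is at least $(\rho-5\delta-o(1))t$. This exceeds $qt$ once $t/n$ is below a constant. ∎

**Running time.** For finite $\mathcal X$, the degree bound $R$ leaves the search gadget with polynomially many outcomes. Their probabilities can be computed by enumeration. Each of $g$, $\tilde g$ and $\alpha_N$ is then a sum over polynomially many choices of $u$ and of gadget nodes. A cover node is sampled by accepting a natural node with probability $1-\eta\tilde\ell\ge\eta$.

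### B.4 Proof for Theorem 3

We may assume $m\le kt$, since otherwise the bound is trivial. Discard the targets whose $L$-ball in $G'$ has a cycle, and those within distance $2L$ of another target in $G$. By unnoticeability and Lemma 1(a,b), we discard $O(1+t^2/n)=o(t)$ targets in expectation.

Let $u$ be a remaining successful target with $k_u:=\min(\kappa_u,k)\ge1$. The tree $B_L(G',u)$ is obtained from $B_L(G,u)$ by attaching at least $k_u$ branches. The top node of each branch is injected, because an original node in that position would already belong to $B_L(G,u)$.

Take $k_u$ of these top nodes and their paths to $u$. They form a tree with $s_u\le kL$ original nodes and $s_u+k_u-1$ edges. The trees of different targets share no original nodes, and so they share no edges. Their union has at most $m+\sum_us_u=o(n)$ nodes.

Apply Lemma 1(d) to $G'$. With probability tending to one,
$$\sum_u(s_u+k_u-1)\le(1+\xi)\Big(m+\sum_us_u\Big).$$
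This gives $\sum_u(k_u-1)\le m+\xi k(L+1)t$. The left side never exceeds $kt$, so the exceptional event and the discarded targets contribute $o(t)$ in expectation. Let $\xi\to0$. ∎

### B.5 Proof for Theorem 4

For each $d$, we first let $t\to\infty$ and $t/n\to0$. We write $o_d(1)$ for the later limit $d\to\infty$.

Put $\lambda=d(1-\theta)/2$, $\lambda'=d(1+\theta)/2$ and $A=(\log d)^{1/4}$. In the branching tree, $S\sim\mathrm{Poi}(\lambda')$ and $D\sim\mathrm{Poi}(\lambda)$ are independent. Let $p$ be the mass function of $D$. Jensen's inequality and the central limit theorem give $\mathbb E\kappa\ge c(\sqrt d+\theta d)$, and we also have $\mathbb E\kappa^2\le d+(\theta d+2)^2$. Thus, with an absolute constant $C$,
$$\mathbb E\kappa=d^{1/2+o_d(1)},\qquad(\mathbb E\kappa^2)^{1/2}\le C\,\mathbb E\kappa.\tag{5}$$
By Stirling's formula, uniformly for $|i-\lambda|=O(\sqrt{d\log d})$,
$$p(i)=(2\pi\lambda)^{-1/2}\exp\big(-(i-\lambda)^2/(2\lambda)+o_d(1)\big).\tag{6}$$

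**The gadget.** Let $r=\lceil\lambda-A\sqrt d\rceil$, $s=\lfloor\lambda'+A\sqrt d\rfloor$ and $\mathcal A=\{S\le s,\ D\ge r\}$. Chebyshev's inequality gives $\Pr(\mathcal A)\ge1-A^{-2}$.

The gadget injects $J=(S+2-D)_+\mathbf 1_{\mathcal A}$ nodes. Each is a natural node conditioned to be an opposite-type neighbor of $u$, an event of probability $\lambda/n$. This gadget is local, and its length is at most $k=s+2-r=d^{1/2+o_d(1)}\le d$. By (5) and Cauchy–Schwarz, its limiting mean length is $\bar J=(1-o_d(1))\mathbb E\kappa$.

**Its load.** Let $u$ be an opposite-type neighbor of $w$. Let $S_u$ count the same-type neighbors of $u$, and let $D'_u$ count its opposite-type neighbors other than $w$. For $w$ to be the $j$-th node of a gadget at $u$, we need
$$S_u\le s,\qquad D'_u\le S_u+1,\qquad D'_u-j+1\ge r.$$
The number of ordered choices for the earlier gadget nodes is
$$\frac{D'_u!}{(D'_u-j+1)!}=\lambda^{j-1}\frac{p(D'_u-j+1)}{p(D'_u)}.$$
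The $j$ steps have density $(n/\lambda)^j$. Averaging as in Lemma 4(b) contributes a factor of at most $n^{-j}$. Summing over $j$ gives $\ell_N(H,w)\le\sum_u\psi(S_u,D'_u)$, where $u$ ranges over the opposite-type neighbors of $w$ and
$$\psi(S,D')=\mathbf 1\{S\le s,\ D'\le S+1\}\,\frac{\sum_{i=r}^{D'}p(i)}{\lambda\,p(D')}.$$
Exchanging the order of summation, we obtain
$$\lambda\,\mathbb E\psi(S,D)=\mathbb E\Big[\mathbf 1\{S\le s\}\sum_{i\ge r}p(i)(S+2-i)_+\Big]=\bar J.$$
By (6),
$$\psi\le\psi^*:=\Big(\lambda\min_{r\le i\le s+1}p(i)\Big)^{-1}=d^{\beta-1/2+o_d(1)}.$$

At a gadget step, the attacked node contributes at most $\psi^*$ to the bound on the load. The other edges of the new node are natural. By Lemma 1(c), their total contribution converges in total variation to $Z$, a sum of $\mathrm{Poi}(\lambda)$ independent copies of $\psi(S,D)$.

Fix $\xi\in(0,1]$. Convexity and $e^\xi-1\le\xi(1+\xi)$ give $\mathbb Ee^{\xi Z/\psi^*}\le e^{\xi(1+\xi)\bar J/\psi^*}$. Hence
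$$\Pr\big(Z>(1+\xi)\bar J+2\xi^{-1}\psi^*\log d\big)\le d^{-2}.$$
Choose $M=(1+\xi)\bar J+\psi^*(1+2\xi^{-1}\log d)$. By a union bound over the steps, the gadget is cut with probability at most $kd^{-2}+o(1)\le2/d$. An uncut gadget succeeds on $\mathcal A$, so Lemma 3 applies with $\zeta=2/d$.

**Upper bound for $\beta>1$.** Here $M=d^{\beta-1/2+o_d(1)}\ge k$. With $m=\lceil t(M+k)\log d\rceil$, Lemma 3 gives a success fraction of $1-o_d(1)$. By (5), $c^+(q)\le d^{\beta-1+o_d(1)}$.

**Upper bound for $\beta<1$.** Take $\xi\le1/16$. For large $d$ we have $M+1\le(1+2\xi)\bar J$. Set
$$m=\big\lceil(1+\xi)t\bar J/(1-\sqrt\xi)\big\rceil,$$
so that $\eta m\le2t$. We need a better bound on $\varphi$ than Lemma 3 provides.

Let $\Gamma\le m$ be the number of nodes injected by completed gadgets. The cut gadget has mean length at least $\bar J-2k/d-o(1)\ge\bar J-3$. By Theorem 1(ii), for large $d$ and $t$,
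$$\mathbb E\Gamma\ge\eta(m-k)(\bar J-3)\ge(1-3\xi)m.$$
Markov's inequality for $m-\Gamma$ shows that, with probability at least $1-3\sqrt\xi$,
$$\Gamma\ge(1-\sqrt\xi)m\ge(1+\xi)t\bar J.$$

If fewer than $t$ gadgets are completed, then each completed gadget with a regular start is at a target. In that case
$$\Gamma\le\sum_{u\in T}J(G,u)+k\cdot\#\{\text{irregular starts}\},$$
where $J(G,u)$ is the uncut length computed in $G$. The right side is $t\bar J+o(t)$ in probability. This follows from Lemma 2, and from Chebyshev's inequality with Lemma 1(c) for two nodes. Therefore $\varphi\le3\sqrt\xi+o(1)$.

Lemma 3 now gives a success fraction of at least $1-A^{-2}-3\sqrt\xi-4/d-o(1)$. This exceeds $q$ for small $\xi$ and large $d$. Hence $c^+(q)\le(1+\xi)/(1-\sqrt\xi)$ for large $d$, and $\xi$ can be taken arbitrarily small.

**Lower bound for $\beta<1$.** A random target fails with probability at most $1-q$. Apply Theorem 3 and Cauchy–Schwarz, and then let the truncation level in Theorem 3 tend to infinity. This gives
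$$c^-(q)\,\mathbb E\kappa\ge\mathbb E\kappa-1-\sqrt{(1-q)\,\mathbb E\kappa^2}.$$
Together with (5), this proves (a).

**Lower bound for $\beta>1$.** Let $h=\lceil\lambda'-A\sqrt d\rceil$. Let $Y$ count the nodes with at least $h$ opposite-type neighbors. Injection never removes a node from this count. A successful target that originally had $S\ge h>D$ enters it, and $\Pr(S\ge h>D)=1-o_d(1)$. Therefore
$$\mathbb EY(G')-\mathbb EY(G)\ge(q-o_d(1)-o(1))t.$$

By unnoticeability, the left side equals $y(n+m)-y(n)$, where $y(N)=N\Pr(\mathrm{Bin}(N-1,\lambda/n)\ge h)$. The upper bound lets us assume $m=o(n)$. Uniformly for $n\le N<n+m$,
$$y(N+1)-y(N)=\Pr\big(\mathrm{Bin}(N,\tfrac\lambda n)\ge h\big)+\tfrac{N\lambda}n\Pr\big(\mathrm{Bin}(N-1,\tfrac\lambda n)=h-1\big)\ \to\ \Pr(D\ge h)+\lambda p(h-1).$$
A geometric series gives $\Pr(D\ge h)\le\lambda p(h-1)/(h-\lambda)$. By (6), the limit is therefore $d^{1/2-\beta+o_d(1)}$. It follows that $m/t\ge d^{\beta-1/2-o_d(1)}$, and (5) completes the proof of (b). ∎

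### B.6 Proof for Theorem 5

**Upper bound.** We construct a clean graph $G'$ and a target set $T$ together, in such a way that $T$ is uniform and independent of $G$. The attack then samples $G'$ from its conditional law given $(G,T)$.

Fix $\delta>0$ with $q<\Pr(\kappa\le k)-5\delta$. Choose $R$ by Lemma 4(a), and define $\nu_u$ and $Q_u$ in the original graph $G$. Let $\nu$ be the law of a natural node for $G$, and let $\nu_u^+$ be the non-blank part of $\nu_u$. By (3),
$$\Lambda(w):=\frac1n\sum_u\frac{d\nu_u^+}{d\nu}(w)\le a^{-1}|B_L(G+w,w)|.$$
Hence $\mathbb E\Lambda^2\le C$ for a natural node $w$. Fix a large $M$, and put $\gamma=1/(2M)$.

*A way to sample natural growth.* Fill $m$ slots independently, as follows.

1. Assign the slot to each original node $u$ with probability $\gamma/n$, and otherwise leave it unassigned.
2. If it is assigned to $u$, draw a probe from $\nu_u$. Discard the probe if $\Lambda>M$.
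3. If the slot is unassigned, blank or discarded, refill it from the law proportional to $(1-\gamma\Lambda\mathbf 1\{\Lambda\le M\})\nu$. This law is at most $2\nu$.

Kept probes contribute the measure $\gamma\Lambda\mathbf 1\{\Lambda\le M\}\nu$, so each slot has law $\nu$. Finally, join pairs of new nodes with their natural probabilities. The indexed graph has law $P_{n+m}$.

*Choosing the targets.* Before drawing the probes, consider the nodes with exactly $k$ assigned slots, and *flag* each independently with probability $1/R'$. A flagged node $u$ draws its $k$ probes from $Q_u$. An unflagged node with $k$ slots draws them from
$$\frac{\nu_u^{\otimes k}-Q_u/R'}{1-1/R'},$$
which is a probability measure by (4). The law of the graph is unchanged.

The flagged set $F$ is exchangeable and independent of $G$. Its mean size is
$$f=\frac n{R'}\binom mk\Big(\frac\gamma n\Big)^k\Big(1-\frac\gamma n\Big)^{m-k}.$$
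By the multinomial formula, two given nodes are both flagged with probability at most $(1-\gamma/n)^{-2k}(f/n)^2$. Thus $\operatorname{Var}|F|\le f+O(f^2/n)$.

Take $m=\lceil C_1n^{1-1/k}t^{1/k}\rceil$, which is $o(n)$. For a large constant $C_1$ we have $f\ge\max(2t,4/\delta)$. Chebyshev's inequality then gives $\Pr(|F|<f/2)\le\delta+o(1)$.

Let $T$ be a uniform $t$-subset of $F$ if $|F|\ge t$, and a uniform $t$-subset of all original nodes otherwise. Then $T$ is uniform and independent of $G$.

*Counting successes.* Condition on the assignments, on $F$ and on $T$. By Lemma 4(a), each flagged target has a good attempt with probability at least $\Pr(\kappa\le k)-\delta-o(1)$.

Let $B^u$ be the $L$-ball of a flagged node $u$ after adding only its own probes to $G$. Call $u$ *spoiled* if one of its probes is discarded, if two of its probes are joined, or if another new node attaches to $B^u$. A good attempt that is not spoiled succeeds.

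Now condition only on $u\in F$. By (4) and symmetry, a discard has probability at most
$$R'k\,\mathbb E[\Lambda\mathbf 1\{\Lambda>M\}]\le C/M.$$
Given also $G$ and the slots and probes of $u$, every other new node has law at most $2\nu$. Moreover, $\mathbb E|B^u|\le C$ by (4) and Lemma 1(a). The other two causes therefore have probability $O(m/n)$. For large $M$, a flagged node is spoiled with probability at most $\delta+o(1)$.

When $|F|\ge f/2$, each flagged node is chosen as a target with conditional probability at most $2t/f$. On this event, the expected number of spoiled targets is at most $(2\delta+o(1))t$. The success fraction is thus at least $\Pr(\kappa\le k)-4\delta-o(1)$, which exceeds $q$ when $t/n$ is small.

**Lower bound.** Let $m=m^{\rm ts}(n,t,q)$, which is $o(n)$ by the upper bound. Every successful target belongs to one of three groups.

1. Its original ball has a cycle, or $\kappa_u\le k-1$. By Lemma 1(c), the expected number of such targets is $(\Pr(\kappa\le k-1)+o(1))t$.
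2. Its ball is a tree in $G$ but not in $G'$. By Lemma 1(b), the whole graph has $O(m/n)$ such nodes in expectation.
3. Its ball in $G'$ is a tree and $\kappa_u\ge k$. As in Appendix B.4, this ball contains at least $k$ injected nodes.

The indexed graph has law $P_{n+m}$. By exchangeability, the ball of a given original node contains at least $k$ of the last $m$ nodes with probability at most $(m/n)^k\,\mathbb E|B_L|^k$. Summing over all original nodes and using Lemma 1(a), we get
$$\big(q-\Pr(\kappa\le k-1)-o(1)\big)t\le Cn(m/n)^k+o(1).$$
Since $t\ge1$, this yields $m\ge c\,n^{1-1/k}t^{1/k}$ once $t/n$ is small enough. ∎
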